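\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}

\title{Randomization Beats $1+\sqrt2$ for Online Freeze-tag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{online freeze-tag problem}, frozen robots appear over time in a metric space with shortest paths, and must be woken by robots which are already active. Brunner and Wellman proved that the optimal competitive ratio for deterministic algorithms is $1+\sqrt2$. We show that randomized algorithms do strictly better: a random choice among eight deterministic algorithms is $(1+\sqrt2-10^{-13})$-competitive against an oblivious adversary on every such space. As in their work, running time is unrestricted. We also give a space on which no randomized algorithm is $2.346$-competitive. Finally, we show that weighted trees on $n$ vertices already force a deterministic ratio of $1+\sqrt2-O(n^{-2/9})$, which answers a question of Brunner and Wellman.
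\end{abstract}

\section{Introduction}
The freeze-tag problem (FTP) asks how quickly a single active robot can wake a swarm of frozen robots. Active robots travel through a metric space at unit speed. A frozen robot becomes active when it is visited, and from then on it can share the remaining work. The cost of a solution is the time of the last wake-up.

The problem was introduced in~\cite{arkin}, where it is shown to be NP-hard even on weighted stars. Most later work concerns the offline problem, and an account of it can be found in~\cite{return}. Our subject is the online, or \emph{time-dependent}, problem (TDFT) of Hammar, Nilsson, and Persson~\cite{hammar}. Here each robot has a release time, and the algorithm learns of the robot only at that time.

Hammar, Nilsson, and Persson proved a lower bound of $7/3$ on the competitive ratio. Brunner and Wellman~\cite{bw} then settled the deterministic case. They gave a $(1+\sqrt2)$-competitive algorithm, which waits for a carefully chosen time and then copies an optimal offline schedule, together with a family of weighted graphs whose lower bounds tend to $1+\sqrt2$. These graphs grow very quickly, and they asked whether an algorithm can gain a term of order $1/\log n$ on graphs with $n$ vertices. To our knowledge this question has remained open, and $1+\sqrt2$ has remained the best upper bound even for randomized algorithms.

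We will show that randomization improves on $1+\sqrt2$ by an absolute constant, independent of the space and of the number of robots. The constant we obtain is tiny, and its significance is that it separates the randomized problem from the deterministic one. We also prove a randomized lower bound above $7/3$, and answer the question from~\cite{bw} in the negative for deterministic algorithms.

\section{Setup and Results}
We work in the model of~\cite{bw}.
\begin{definition}
A metric space $(M,d)$ is \emph{strongly connected} if any two points $x,y$ are joined by a path of length $d(x,y)$.
\end{definition}
A finite connected weighted graph is regarded as the strongly connected space consisting of all points on its edges.

An instance $\sigma$ is a finite set of robots, each robot $v$ having a \emph{home} $p_v\in M$ and a release time $t_v\geq0$. One robot is active at the \emph{origin} $p_0$ at time $0$. Other robots released at $p_0$ at time $0$ can be woken at once, so we count them as initially active too. Active robots move at speed at most $1$, and can wake $v$ by being at $p_v$ at any time from $t_v$ on. If one of our algorithms wakes a robot by accident, it leaves that robot at home and treats it as frozen.

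The \emph{parent} of a robot in a schedule is the robot which wakes it, and this defines its \emph{ancestors}. We write $OPT(\sigma)$ for the cost of an optimal offline schedule. In such a schedule we may assume that robots travel between homes along shortest paths, and that each robot stops once it has nobody left to wake. Note that $t_v$ and $d(p_0,p_v)$ are both at most the time at which $v$ is woken.

A randomized online algorithm $A$ is \emph{$R$-competitive} if its cost satisfies $\mathbb E[A(\sigma)]\leq R\cdot OPT(\sigma)$ for every fixed instance $\sigma$; that is, the adversary is oblivious. As in~\cite{bw}, we do not restrict running time, and our algorithm computes optimal offline schedules.

\begin{theorem}\label{main}
The randomized algorithm of Section~\ref{alg} is $(1+\sqrt2-10^{-13})$-competitive for online TDFT on every strongly connected metric space. Its only random step is an initial choice among eight deterministic algorithms.
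\end{theorem}

The algorithm is therefore \emph{barely random} in the sense of~\cite{rws}. We complement it with two lower bounds.

\begin{theorem}\label{randlower}
There is a finite weighted graph on which no randomized algorithm is $2.346$-competitive for online TDFT.
\end{theorem}

\begin{theorem}\label{detlower}
For every $n\geq16$, there is a weighted tree with at most $n$ vertices on which every deterministic algorithm for online TDFT has competitive ratio at least $1+\sqrt2-2n^{-2/9}$.
\end{theorem}

In Section~\ref{hedge} we give two algorithms whose average beats $1+\sqrt2$ by a constant, unless the input ends with many bursts of releases at times growing by a factor of almost exactly $1+\sqrt2$. Section~\ref{six}, the core of the paper, shows how to save time during any six such bursts. Section~\ref{alg} combines the two to prove Theorem~\ref{main}. The lower bounds are proved in Sections~\ref{lower} and~\ref{trees}, which can be read independently. Throughout, $\rho\coloneqq1+\sqrt2$, so that $1/\rho=\sqrt2-1$ and $\sqrt2\rho=2+\sqrt2$.

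\section{Hedging Algorithms}\label{hedge}
The algorithm of~\cite{bw} starts copying an optimal schedule of length $L$ at time $\sqrt2L$. It is worst off if a new robot appears at time $\rho L$, when its robots may be farthest out. We will use two variants of it, one starting slightly earlier and one slightly later, so that no release can catch both at their worst moment.

We first divide the input into \emph{batches}. Let $\eta\coloneqq10^{-6}$, and let $OPT(t)$ be the optimal cost for the robots released by time $t$. Batch $j$ \emph{opens} at the first release time $r_j$ of a robot which is neither initially active nor in an earlier batch. It \emph{closes} at the first time $t\geq r_j$ with $t\geq(1+\eta)OPT(t)$. Let $X_j$ be the set of robots released in between, let $\sigma_j$ consist of $X_1,\dots,X_j$ and the initially active robots, and fix an optimal schedule $P_j$ for $\sigma_j$, of cost $L_j$.

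The function $OPT(t)$ is constant between releases, and is at least $t$ at a release. Hence batch $j$ closes exactly at time $(1+\eta)L_j$, its release times lie in $[r_j,L_j]$, and $r_{j+1}>(1+\eta)L_j$. If $J$ is the last batch, then $OPT(\sigma)=L_J$.

\begin{definition}
Batch $j$ is \emph{tight} if $j\geq2$ and
\[(\rho-\eta)L_{j-1}\leq r_j\leq L_j\leq(\rho+\eta)L_{j-1}.\]
We set $k_j\coloneqq k_{j-1}+1$ if batch $j$ is tight, and $k_j\coloneqq0$ otherwise.
\end{definition}

Suppose all active robots are at $p_0$ at a time $s$ by which batch $j$ has closed. They can then \emph{replay} $P_j$: every active robot walks to its home, and all robots follow $P_j$ with a delay of $s$. Each robot $v$ is home in time, since $P_j$ does not wake it before time $d(p_0,p_v)$. The replay wakes all of $\sigma_j$ by time $s+L_j$, and at each time $t$ during it the active robots are within $t-s$ of $p_0$.

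Let $x\coloneqq\eta/6$ and $x_j\coloneqq3^{-k_j}x$. When batch $j$ closes, one of our two \emph{hedging algorithms} is named the \emph{leader} and the other the \emph{follower}. They behave as follows.
\begin{enumerate}
\item The leader starts to replay $P_j$ at time $(\sqrt2-x_j)L_j$, and the follower at time $(\sqrt2+\frac56x_j)L_j$.
\item When the replay ends, all active robots return to $p_0$.
\item If batch $j+1$ opens earlier, the replay is interrupted or cancelled, and all active robots head for $p_0$ immediately.
\end{enumerate}

\begin{Lemma}\label{hedging}
The leaders can be named online so that, in both algorithms, all active robots are at $p_0$ whenever a replay is due to start. Consequently, the average cost of the two algorithms is at most $\left(\rho-3^{-k_J}\eta/72\right)OPT(\sigma)$.
\end{Lemma}
\begin{proof}
For the first batch either choice works. Suppose the claim holds for batch $j$, scale so that $L_j=1$, and write $r=r_{j+1}$ and $L=L_{j+1}$, so $L\geq r>1+\eta$. Consider either algorithm. Let $s\in[\sqrt2-x,\sqrt2+x]$ be its starting time for batch $j$, and let $b$ be the time at which its robots have gathered at $p_0$ for batch $j+1$. If $r\leq s$ then $b\leq s$, and otherwise $b\leq\min(2r-s,s+2)$.

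\textbf{\underline{Case 1:}} Batch $j+1$ is not tight. Then $r\leq s$, or $s<r<\rho-\eta$, or $L>\rho+\eta$. Accordingly, $b/L$ is at most
\[\frac{\sqrt2+x}{1+\eta},\qquad 2-\frac{\sqrt2-x}{\rho-\eta},\qquad\text{or}\qquad\frac{2+\sqrt2+x}{\rho+\eta}.\]
Each of these is at most $\sqrt2-x$. After clearing denominators, this follows respectively from $2x\leq(\sqrt2-x)\eta$, from $(1+\rho)x\leq(2-\sqrt2)\eta$, and from $(1+\rho+\eta)x\leq\sqrt2\eta$. So either algorithm can lead.

\textbf{\underline{Case 2:}} Batch $j+1$ is tight, so $r>s$ and $x_{j+1}=x_j/3$. If $r\geq\rho$ we keep the same leader, for which
\[\frac bL\leq\frac{2+\sqrt2-x_j}{\rho}=\sqrt2-\frac{x_j}\rho\leq\sqrt2-x_{j+1}.\]
If $r<\rho$ the follower becomes the leader, and for it
\[\frac bL\leq2-\frac{\sqrt2+\frac56x_j}\rho=\sqrt2-\frac{5x_j}{6\rho}\leq\sqrt2-x_{j+1}.\]
As a function of $r$, the quantity $\min(2r-s,s+2)/r$ is largest at $r=s+1$. So the new follower satisfies
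\[\frac bL\leq1+\frac1{s+1}\leq1+\frac1{\rho-x_j}\leq\sqrt2+\frac{x_j}5\leq\sqrt2+\frac56x_{j+1}.\]

The last replays are not interrupted, and they end at times $(\rho-x_J)L_J$ and $(\rho+\frac56x_J)L_J$. The average of these is $(\rho-x_J/12)L_J$.
\end{proof}

\section{Saving Time on Six Tight Batches}\label{six}
The gain in Lemma~\ref{hedging} fades along a run of tight batches. On such a run we will instead exploit the growth of the swarm. Most robots can be put ahead of schedule, but a few stragglers have to keep travelling out and back through the origin. We will arrange that, whatever is released later, the optimal schedule wastes time on at least as many robots as we have stragglers. The stragglers can then catch up by taking over the work of those robots.

Define deadlines $C_j\coloneqq(\rho+4\eta)L_j$. If batch $j$ is tight, then
\begin{equation}\label{deadlines}
(1+\eta)L_j\leq C_{j-1},\qquad C_{j-1}+L_{j-1}+L_j\leq C_j,\qquad L_j-r_j\leq\eta L_j.
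\end{equation}
These follow from $(1+\eta)(\rho+\eta)\leq\rho+4\eta$, from $\rho+1+4\eta\leq(\sqrt2+4\eta)(\rho-\eta)$, and from $2L_{j-1}\leq L_j$. By the first inequality, batch $j$ is completely known at time $C_{j-1}$.

For this section we renumber the batches so that batch $1$ is some tight batch, and we assume that it is handled by a replay ending by time $C_1$. We describe \emph{rounds} $1,\dots,6$, where round $j$ wakes $X_j$, and is used only if batches $1,\dots,j$ all exist and are tight. In these rounds robots move only along shortest paths between homes, $p_0$ included. Scale so that $L_1=1$, and put
\[g\coloneqq\frac1{80},\qquad w\coloneqq\frac g{10},\qquad G_1=G_2\coloneqq40g,\qquad G_3\coloneqq36g,\qquad G_4=G_5\coloneqq g.\]
We have $L_0\leq1/2$. The batches under consideration satisfy $L_j\leq(\rho+\eta)^5<83$, $L_j-r_j\leq w$, and $r_j>2L_{j-1}$.

We need a way to divide up the work in a batch. Let $j\leq m\leq6$ and $L_j\leq L\leq L_j+g$, and consider the robots of $X_j$ which $P_m$ wakes by time $L$. Their ancestors are released by time $L$, and so lie in $\sigma_j$. The \emph{owner} of such a robot is its nearest ancestor in $\sigma_{j-1}$, and the robots with a given owner form a \emph{group}. The first member woken by the owner is the \emph{head} of the group. Its home $e$ is the \emph{entry}, and the time $\tau\geq r_j$ at which $P_m$ wakes it is the \emph{entry time}.

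Any robot standing at $e$ can \emph{perform} the group in time $L-\tau$: it visits the members which the owner wakes in $P_m$, and each member, once visited, visits the members which it wakes in $P_m$. This only requires the members to be at home, whether frozen or not. All homes of the group lie within $L-\tau$ of $e$. The groups obtained from $m=j$ and $L=L_j$ are called the \emph{tasks} of round $j$. They partition $X_j$, and each takes time at most $w$.

After round $j\leq5$, every robot of $\sigma_j$ will be active and will carry exactly one of three labels.
\begin{itemize}
\item A robot which is \emph{ahead} arrives at $p_0$ by time $C_j+L_j-G_j$.
\item A \emph{resident} belongs to $X_j$, and waits until time $C_j$ within $w$ of its home.
\item A \emph{straggler} belongs to $\sigma_{j-1}$, and waits until time $C_j$ where its work ended.
\end{itemize}
Residents and stragglers always wait at homes of $\sigma_j$, and so within $L_j$ of $p_0$.

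\begin{Lemma}\label{travel}
The following hold in round $j\geq2$, for robots setting out no earlier than time $C_{j-1}$.
\begin{enumerate}
\item[(a)] Any robot of $\sigma_{j-1}$ can reach any home $e$ of $X_j$ by time $C_j-L_j+d(p_0,e)$. A robot which is ahead can do so $G_{j-1}$ sooner.
\item[(b)] Take a group in $X_j$ with entry time $\tau$, and suppose that in the schedule defining it, the owner is at a point $z$ at some time in $[r_{j-1},\tau]$. A resident or straggler waiting within $1/2$ of $z$ can reach the entry by time $C_j-L_j+\tau-1$. In particular this holds for a resident and the group it owns.
\end{enumerate}
Hence any robot of $\sigma_{j-1}$ can finish any task by time $C_j$. A robot which is ahead can finish any task, and a resident its own task, by time $C_j-G_{j-1}$.
\end{Lemma}
\begin{proof}
For (a), the robot can leave $p_0$ at time $C_{j-1}+L_{j-1}\leq C_j-L_j$, or $G_{j-1}\leq L_{j-1}$ sooner if it is ahead. For (b), the entry is within $\tau-r_{j-1}\leq\tau-1/2$ of $z$, so the robot arrives by time $C_{j-1}+\tau\leq C_j-L_j-1+\tau$. For a resident's own group, take $z$ to be its home, where it is woken no earlier than time $r_{j-1}$. The last claims follow because a task takes time $L_j-\tau$, and $d(p_0,e)\leq\tau$.
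\end{proof}

Rounds $2$ to $5$ all have the following form. Some tasks are declared \emph{late}. These are performed by distinct robots of $\sigma_{j-1}$ and finished by time $C_j$. Their performers become the new stragglers, and their members the new residents. All other work is finished by time $C_j-G_j$, and all other robots, including idle ones, go to $p_0$ and are ahead.

\medskip\noindent\textbf{Round 1.} This is the replay. The robots of $X_1$ move for time at most $w$, and become residents. The owners of tasks become stragglers, so there are at most $|X_1|$ of them. Every other robot ends at a home of $\sigma_0$, and can reach $p_0$ by time $C_1+1/2$, so it is ahead.

\medskip\noindent\textbf{Round 2.} Each task is performed by its owner, and only the tasks of stragglers are late. Afterwards all of $X_1$ is ahead, so there are at least as many robots ahead as stragglers.

\medskip\noindent\textbf{Round 3.} We use this surplus to spread the stragglers apart.

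\begin{Lemma}\label{spread}
Round $3$ can be carried out so that afterwards at least half of $\sigma_3$ is ahead, and the entries of the late tasks are pairwise more than $3g$ apart.
\end{Lemma}
\begin{proof}
Suppose $a$ robots are ahead after round $2$. Residents perform their own tasks. If at most $a$ tasks remain, the robots which are ahead perform them and nothing is late. Otherwise $a+u$ tasks remain, where $1\leq u\leq a$ and $u$ is at most the number of stragglers.

Among these tasks, choose a maximal collection of disjoint pairs whose entries are within $3g$ of each other, and say it has $m$ pairs. A robot which is ahead can perform both tasks of a pair by time $C_3-G_2+3g+2w\leq C_3-G_3$. If $m\geq u$, then by using $u$ pairs the $a$ robots handle everything. If $m<u$, there are $a+u-2m\geq2(u-m)$ unpaired tasks, with entries pairwise more than $3g$ apart. Declare late the $u-m$ of them with the fewest members, and give these to stragglers. The robots which are ahead take the $m$ pairs and the other $a-m$ tasks.

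By the choice of the late tasks, at most half of $X_3$ becomes resident. In $\sigma_2$, at least $a$ robots are ahead afterwards, and at most $u\leq a$ are not.
\end{proof}

\noindent\textbf{Round 4.} Among all ways to wake $X_4$ by a round of the above form, choose one with the fewest late tasks. At least one way exists, since each task could be performed by its owner. This choice does not depend on later batches, but we can use them to bound the number of late tasks.

\begin{Lemma}\label{charge}
Suppose batches $1,\dots,6$ are tight. Let $W$ be the set of robots $v$ such that, for some $j\in\{3,4\}$, $v\in X_j$ and $P_6$ wakes $v$ after time $L_j+g$. Then round $4$ has at most $|W|$ late tasks.
\end{Lemma}
\begin{proof}
It suffices to exhibit one way to carry out round $4$ with at most $|W|$ late tasks. Let $n=|\sigma_3|$, and suppose that after round $3$ there are $\ell$ stragglers and $a\geq n/2$ robots ahead.

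The schedule $P_6$, with $L=L_j+g$, divides $X_j\setminus W$ into groups for $j=3,4$, each taking time at most $g+w$. By a \emph{piece} we mean either one of these groups in $X_4$, or a single robot of $W\cap X_4$, whose entry is its home. So $X_4$ is partitioned in two ways, into pieces and into tasks.

\emph{Step 1: reserving pieces.} Consider a straggler $s$, and the head of the task it performed in round $3$. If this head is not in $W$, let $f(s)\in\sigma_2$ be its owner in $P_6$, and let $z_s$ be the entry of its group in $P_6$. The home of the head is within $g+w$ of $z_s$. Since $2(g+w)\leq3g$, Lemma~\ref{spread} shows that $f$ is injective. Its image has size at least $\ell-|W\cap X_3|$ and contains no resident.

We \emph{reserve} for $s$ the piece owned by $f(s)$, and for each resident the piece it owns, whenever these pieces exist. The straggler $s$ waits within $g+2w$ of $z_s$, and $f(s)$ visits $z_s$ in $P_6$ at a time between $r_3$ and $L_3+g<r_4$. So by Lemma~\ref{travel}(b), each reserved piece can be reached by its robot by time $C_4+g-1\leq C_4-G_3$. By Lemma~\ref{travel}(a), a robot which is ahead can reach any piece by time $C_4-G_3$. Since $a+\ell$ robots of $\sigma_3$ are not residents, the number of unreserved pieces is at most
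\[(a+\ell)-(\ell-|W\cap X_3|)+|W\cap X_4|=a+|W|.\]

\emph{Step 2: assigning the work.} Join a piece to a task if they share a member, and take a maximal matching in this bipartite graph. A matched piece together with its task is a \emph{job}. There are at most $n$ tasks, and hence at most $n$ jobs. A job with a reserved piece goes to the robot for which the piece is reserved. Call the other jobs \emph{open}. If there are at most $a$ open jobs, we give them to distinct robots which are ahead.

Otherwise there are $a+u$ open jobs, where $1\leq u\leq|W|$. Then at most $n-a-u\leq a-u$ tasks are unmatched. Also, since there are at most $n$ jobs, at least $u$ robots of $\sigma_3$ are not ahead and have no job so far. Call an open job \emph{light} if its piece meets no unmatched task. Choose $h$ light jobs, where $h\leq u$ is as large as possible. We discard their pieces, declare their tasks late, and give these tasks to $h$ of the spare robots.

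If $h<u$, the other $a+u-h$ open jobs are not light. For each of them select an unmatched task which meets its piece, and pair up jobs which selected the same task. At most one job per unmatched task is left over, so we find at least $(2u-h)/2\geq u-h$ pairs. We keep exactly $u-h$ of them. Whether or not $h<u$, the remaining open jobs now form exactly $a$ pairs and single jobs, and we give one to each robot which is ahead.

Every robot of $X_4$ is covered. Indeed, all matched tasks are assigned. If a robot's task is unmatched, then its piece is matched by maximality, and that piece has not been discarded.

\emph{Step 3: timing.} Apart from the performers of late tasks, each robot has at most two pieces and two tasks. These are linked by common members, using at most one further task, so the homes involved form a set of diameter at most $4(g+w)+6w=5g$. The robot is at one of these homes at time $C_4-G_3$.

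Starting then, use four common time slots of length $8g$, the first two for pieces and the last two for tasks. In a slot, the robot walks to the entry and performs the piece or task, after which the members return home. This takes time at most $5g+2(g+w)\leq8g$. Sets performed in the same slot are disjoint, so every member is at home when needed. The slots end at time $C_4-4g\leq C_4-G_4$. Finally, a late task with entry time $\tau$ is started at time $C_4-L_4+\tau\geq C_4-w$, which is possible by Lemma~\ref{travel}(a). This is after the slots, and the task is finished by time $C_4$. There are at most $|W|$ late tasks, as required.
\end{proof}

\noindent\textbf{Round 5.} As in round $2$, each task is performed by its owner, and only the tasks of stragglers are late. The number of stragglers does not grow, and afterwards no robot of $\sigma_4$ is a resident.

\medskip\noindent\textbf{Round 6.} Now $P_6$ and $W$ are known, and the stragglers catch up.

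\begin{Lemma}\label{save}
Round $6$ can be finished by time $C_6-g\leq C_6-L_6/6640$.
\end{Lemma}
\begin{proof}
The schedule $P_6$ wakes each $v\in W$ after time $d(p_0,p_v)+g$. So if $v$ owns a task of round $6$, with entry $e$ and entry time $\tau$, the triangle inequality gives $d(p_0,e)\leq\tau-g$. By Lemma~\ref{travel}(a), any robot of $\sigma_5$ can finish this task by time $C_6-g$.

Let $S$ be the set of stragglers after round $5$. By Lemma~\ref{charge} we have $|S|\leq|W|$, and so $|S\setminus W|\leq|W\setminus S|$. Every robot of $W\setminus S$ is ahead. Let each robot of $S\setminus W$ trade tasks with a different robot of $W\setminus S$, where either may have no task to give, and let all other robots keep their own tasks. Stragglers now hold only tasks owned by robots of $W$, and residents hold only their own. By Lemma~\ref{travel}, every task is finished by time $C_6-g$. The last inequality holds since $L_6<83$.
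\end{proof}

\section{$(1+\sqrt2-10^{-13})$-Competitive Algorithm}\label{alg}
We return to the original numbering of the batches. For each residue $\phi$ modulo $6$ we define a deterministic algorithm, called a \emph{scout}. It divides the batches into \emph{blocks}, starting a new block at the first batch and at every index congruent to $\phi$. When batch $j$ closes, the scout does one of two things.
\begin{enumerate}
\item If $j$ is not the first batch of its block, and all batches of the block up to and including $j$ are tight, it completes the current round of Section~\ref{six} and goes on to the next.
\item Otherwise it \emph{restarts}: it abandons all work, sends the active robots to $p_0$, and replays $P_j$ as soon as they are all there. If $j$ is tight and is the first batch of its block, this replay serves as round $1$.
\end{enumerate}

\begin{Lemma}\label{scouts}
Every scout has cost at most $(\rho+2)OPT(\sigma)$, and at most $(\rho+4\eta)OPT(\sigma)$ if $k_J\geq1$. If $k_J\geq6$, the average cost of the six scouts is at most $(\rho-2\cdot10^{-5})OPT(\sigma)$.
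\end{Lemma}
\begin{proof}
The first replay ends at time $(2+\eta)L_1$. For $j\geq2$, until batch $j$ closes, robots move only along shortest paths between homes of $\sigma_{j-1}$ or straight toward $p_0$. So they stay within $2L_{j-1}$ of $p_0$, and an uninterrupted restart for batch $j$ ends by time $(2+\eta)L_j+2L_{j-1}\leq(\rho+2)L_j$.

We claim by induction that an uninterrupted restart for a tight batch $j$ ends by time $C_j$. This also justifies the assumption on round $1$ made in Section~\ref{six}. By~\eqref{deadlines}, it is enough that all active robots are within $L_{j-1}$ of $p_0$ when batch $j$ closes. Batch $j-1$ was handled either by a restart or by round $6$. In the first case, more than $L_{j-1}$ time passes between the two closings, so robots still on their way to $p_0$ are within $L_{j-1}$ of it, as are robots which have begun the replay. In the second case, Lemma~\ref{save} shows that the round ended before time $(\rho-\eta)L_{j-1}\leq r_j$. Every robot is then at a home of $\sigma_{j-1}$ or on its way from one to $p_0$. This proves the claim.

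A tight last batch is therefore woken by time $C_J$, whether by a restart or by a round. If $k_J\geq6$, the last six batches form a block for one of the scouts, and Lemma~\ref{save} applies to it. The average cost is then at most $(\rho+4\eta-1/39840)L_J\leq(\rho-2\cdot10^{-5})L_J$.
\end{proof}

Our algorithm is as follows. With probability $q\coloneqq5\cdot10^{-9}$ it runs a uniformly random scout, and otherwise it runs a uniformly random hedging algorithm.

\begin{proof}[Proof of Theorem~\ref{main}]
An instance with no batches has cost $0$. For any other instance, $k_J$ does not depend on the random choice. By Lemmas~\ref{hedging} and~\ref{scouts},
\[
\frac{\mathbb E[A(\sigma)]}{OPT(\sigma)}-\rho\leq
\begin{cases}
-(1-q)\eta/72+2q<-10^{-9}&\text{if }k_J=0,\\[2pt]
-(1-q)3^{-5}\eta/72+4\eta q<-10^{-11}&\text{if }1\leq k_J\leq5,\\[2pt]
-2\cdot10^{-5}q=-10^{-13}&\text{if }k_J\geq6.
\end{cases}
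\]
In every case the ratio is at most $\rho-10^{-13}$.
\end{proof}

\section{Randomized Lower Bound Construction}\label{lower}
The constructions in~\cite{hammar,bw} lure the robots in one direction and then release a robot in another. We will do this twice. The difficulty is that the robots woken in the first stage can help the algorithm later, so the last stage is designed to keep them busy.

We use three gadgets, each containing $p_0$.
\begin{itemize}
\item Gadget I has seven \emph{sites}, each joined to $p_0$ by an edge of length $5$. One site, the \emph{hub}, is joined to the other six by edges of length $7$. There are also twelve pendant edges of length $22$: four at the hub, and two at each of four other sites.
\item Gadget II has six sites, each joined to $p_0$ by an edge of length $12$. Its hub is joined to the other five by edges of length $15$.
\item Gadget III is a pendant edge of length $27$ at $p_0$.
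\end{itemize}
The graph consists of $10^6$ copies of each gadget, sharing only $p_0$. A point is \emph{inside} a copy if it belongs to the copy and is not $p_0$. Choose one copy of each gadget, independently and uniformly at random; from now on I, II and III denote these copies. The free ends of their thirteen pendant edges are called \emph{tips}. Tips are at distance $27$ from $p_0$, and at least $44$ from each other.

The input $\sigma^1$ starts with seven active robots at $p_0$. At time $5$ it releases five robots at the hub of I and one at each other site of I, for a total of $18$ robots. The input $\sigma^2$ additionally releases, at time $12$, four robots at the hub of II and one at each other site of II. The input $\sigma^3$ additionally releases one robot at each tip at time $27$.

\begin{Lemma}\label{opts}
The optimal costs of $\sigma^1,\sigma^2,\sigma^3$ are $5$, $12$ and $27$.
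\end{Lemma}
\begin{proof}
The release times are lower bounds. For $\sigma^1$, send one robot to each site of I. For $\sigma^2$, send six robots to the sites of II and one to the hub of I, from which six robots reach the other sites of I at time $12$.

For $\sigma^3$, send one robot to the tip of III, and one to the hub of II, from which five robots reach the other sites of II at time $27$. Send four robots to the four sites of I with two pendant edges, from which eight robots continue to the tips. The last robot goes to the hub of I. Of the six robots then present, four go to the tips and two to the remaining sites.
\end{proof}

Fix a deterministic algorithm, and let $T_i$ be its cost on $\sigma^i$. Its runs on the three inputs agree until time $12$, and the last two agree until time $27$.

\begin{Lemma}\label{tradeoff}
Suppose that no active robot is inside I at time $5$, inside II at time $12$, or inside III at time $27$. Then $6T_1+7T_2+7T_3\geq711$.
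\end{Lemma}
\begin{proof}
Let $D$ be the smallest distance from $p_0$ to an active robot at time $12$, or $3$ if this is smaller. It suffices to show that
\[6T_1\geq102-14D\qquad\text{and}\qquad T_2+T_3\geq87+2D.\]

No site of I is visited between its release and time $10$. So $T_1\geq10$, and the first inequality is clear if $D=3$ or $T_1\geq17$. Suppose $D<3$ and $T_1<17$. The sites of I are at least $7$ apart, so each of the seven initial robots has to visit one of them during $[10,T_1]$. A robot at distance $D$ from $p_0$ at time $12$ has not been at a site during $[10,12]$. It is therefore an initial robot, and $T_1\geq17-D$. This gives the first inequality.

For the second, note that no site of II is visited between its release and time $24+D$, so $T_2\geq24+D$. The tip of III gives $E\coloneqq T_3-54\geq0$. Suppose that $T_2+T_3<87+2D$. Then $T_2<39$ and $E<9+D$.

Since $T_3<27+44$, the tips are reached by thirteen distinct robots of $\sigma^2$. Any of these which is inside II at time $27$ is then within $E$ of $p_0$. On the other hand, a robot which is at a site of II at some time in $[24+D,27]$ is, at time $27$, inside II and at least $9+D>E$ from $p_0$. So the thirteen robots belong to $\sigma^1$, and have woken nobody in II by time $27$. At that time they are at least $12-E$ from every site of II.

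Now consider the run on $\sigma^2$. Since $T_2<24+15$, the six sites of II are first reached by six distinct robots of $\sigma^1$. As $13+6>18$, one of these is among the thirteen, and so $T_2\geq39-E$. Thus $T_2+T_3\geq93\geq87+2D$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{randlower}]
We use Yao's averaging argument~\cite{yao}. Present $\sigma^1,\sigma^2,\sigma^3$ with probabilities $\frac{10}{101},\frac{28}{101},\frac{63}{101}$. For a deterministic algorithm and a fixed choice of copies, Lemma~\ref{opts} shows that the expected ratio is $(6T_1+7T_2+7T_3)/303$.

Each copy is independent of the run up to its release, and at most $27$ robots are active then. So the hypothesis of Lemma~\ref{tradeoff} fails with probability at most $81/10^6$, and the overall expected ratio is at least $(1-81/10^6)\cdot711/303>2.346$. Averaging over the random choices of a randomized algorithm, some fixed input gives it an expected ratio above $2.346$.
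\end{proof}

\section{Deterministic Lower Bound on Small Trees}\label{trees}
As in~\cite[Lemma 4]{bw}, we will keep the robots near the origin by threatening to release robots on many long edges. In place of the recursive gadget used there, a star will be enough.

Let $h\geq1$, $N\coloneqq2^h$ and $\mu\coloneqq\sqrt2-1$. A \emph{broom} is an edge of length $1-\frac1{2h}$ leaving $p_0$, with $N$ edges of length $\frac1{2h}$ attached at its other end. Its $N$ leaves are at distance $1$ from $p_0$ and $1/h$ from each other. Our tree consists of $N+1$ brooms and $N-1$ \emph{long edges} of length $\rho$ at $p_0$. It has $N^2+3N+1\leq4N^2$ vertices.

Fix a deterministic algorithm with competitive ratio less than $\rho$ on this tree. Start $N$ active robots at $p_0$. At time $1$, some broom contains no robot except possibly at $p_0$, and we release one robot at each of its leaves. This input has optimal cost $1$. Moreover, a single offline robot suffices to wake the broom by time $2$, since it can reach a leaf at time $1$, and the number of active robots at the leaves can then double every $1/h$ time units.

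Let $f(t)$ be the number of leaves the algorithm has woken by time $t$. Call an active robot \emph{out} at time $t$ if it is in the chosen broom at distance at least $\mu t$ from $p_0$.

\begin{Lemma}\label{out}
At any time $t\in[2,\rho)$, at most $f(t)+1$ robots are out.
\end{Lemma}
\begin{proof}
Otherwise at most $N-2$ active robots are not out. At time $t$, release a robot on each long edge at distance $t$ from $p_0$. The new optimal cost is $t$, as one initial robot can handle the broom while the others take the long edges. The algorithm must therefore finish before time $\rho t$. The new robots are $2t$ apart, so they are woken by $N-1$ distinct older robots. One of these is out or still frozen at time $t$. In either case it is in the broom at distance at least $\mu t$ from $p_0$, and cannot arrive before time $t+\mu t+t=\rho t$, a contradiction.
\end{proof}

\begin{Lemma}\label{double}
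Let $t\in[2,\rho)$ and $\Delta=\min(1/h,\mu(\rho-t))$. Then $f(t+\Delta)+1\leq2(f(t)+1)$.
\end{Lemma}
\begin{proof}
No robot can be at two different leaves during $(t,t+\Delta]$. So the leaves woken in this interval are woken by distinct robots which were active at time $t$. Each of them was then within $\Delta\leq1-\mu t$ of a leaf, and so was out. Now apply Lemma~\ref{out}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{detlower}]
Take the largest $h$ with $4N^2\leq n$, so that $N^2>n/16$. There is nothing to prove for algorithms with ratio at least $\rho$, so consider an algorithm and input as above. No leaf is woken before time $2$. Each leaf woken at time $2$ holds two robots which are out, so $f(2)\leq1$ by Lemma~\ref{out}.

Starting from time $2$, apply Lemma~\ref{double} a total of $h-1$ times. We arrive at a time $T<\rho$ with $f(T)\leq N-1$, so the competitive ratio is at least $T$. Since $\rho-2=\mu$, at most $\mu h$ of the steps have length $1/h$, and every other step multiplies $\rho-t$ by $1-\mu$. Using $(1-\mu)\log_2\frac1{1-\mu}>0.45>\frac49$, we get
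\[\rho-T\leq\mu(1-\mu)^{h-1-\mu h}\leq(1-\mu)^{(1-\mu)h}\leq N^{-4/9}\leq2n^{-2/9}.\qedhere\]
\end{proof}

In particular, no deterministic algorithm can improve on $1+\sqrt2$ by a term of order $1/\log n$ on all graphs with $n$ vertices. For randomized algorithms we have not found the optimal ratio. Theorems~\ref{main} and~\ref{randlower} place it strictly between $7/3$ and $1+\sqrt2$, and we have not tried to optimize the constants in either. What is its exact value?

\end{document}
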